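\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pr}{\mathbf{P}}
\newcommand{\exn}{\mathbf{E}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\tn}{^{\langle n\rangle}}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rema}{Remark}

\begin{document}

\title{On ergodicity and truncation of stochastic neural networks with bounded memory: short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We consider the finite networks of non-linear Poisson neurons studied by Borovkov, Decrouez and Gilson, which have bounded memory and activation functions bounded away from zero and infinity. We give short self-contained proofs of their ergodicity and truncation theorems by following a dominating Poisson process backwards in time. Uniform exponential ergodicity under their learning rule holds because one short volley of spikes resets all the synaptic weights. For constant weights, a single union bound shows that allowing each neuron at most $n$ spikes in the memory window changes the stationary distribution by $O(\lambda^n/n!)$ in total variation, $\lambda$ being the window length times the maximal firing rate. This implies the original estimate, constants included, and is roughly its square. For constant weights and almost everywhere continuous kernels and refractory function, the same construction gives weak convergence of the stationary distributions of the discretised networks.
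\end{abstract}

{\small\textit{Keywords:} Neural networks, non-linear Hawkes process, ergodicity, stationary distribution, coupling from the past.}

\section{Introduction}

A neuron communicates by emitting brief electrical pulses, called spikes. For a limited time, each spike raises or lowers the readiness to fire of the neurons that receive it. The size of the effect depends on the weight of the connection, and the weights themselves change with the relative timing of the spikes. It is therefore common to model a network by a point process whose intensity depends on its own past, in the manner of Hawkes~\cite{Hawkes}. For the biological background, see~\cite{GerKis}.

Borovkov, Decrouez and Gilson~\cite{BDG} described such networks by Markov processes and studied their stationary distributions. We are mainly concerned with two of their results, numbered here as in the 2012 preprint. Their Theorem~1 states that the network with learning is uniformly exponentially ergodic. Their Theorem~3 states that, for constant weights, limiting every neuron to $n$ spikes per memory window changes the stationary distribution by at most $Cn^{-(n+1)/2}e^{\alpha n}$, with explicit $C$ and~$\alpha$. We prove both in full. The results of~\cite{BDG} on stationary densities are not considered here.

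The proof of ergodicity in~\cite{BDG} combines a hitting time estimate for the silent state, the assertion that the sampled weights form an ergodic finite Markov chain, and a general ergodic theorem. The second step needs further justification, because the transitions of the weights depend on the recent spikes. The proof of the truncation bound estimates the long-run fraction of time during which two coupled networks disagree. It uses ergodicity of the pair, two interlacing sequences of stopping times, two large deviation bounds and the Borel--Cantelli lemma. We replace the first argument by exhibiting one resetting event, and the second by summing one geometric series.

The tools we use are well known. Thinning a Poisson field is the method of Br\'emaud and Massouli\'e~\cite{BM}, and it also provides the coupling in~\cite{BDG}. Stability for constant weights is already covered by~\cite{BM}, and the use of long gaps in the dominating process to construct the stationary regime is explained in~\cite[Section~5.3]{Bre}. Starting in the remote past is the coupling from the past of Propp and Wilson~\cite{PW}; see~\cite{FT} for its relation to uniform ergodicity. Gallo, Lerasle and Takahashi~\cite{GLT} used that idea to compare a chain of infinite order with its Markov approximations, much as we compare two networks. There are also general perturbation bounds for uniformly ergodic chains, see~\cite{Mit} and~\cite[Proposition~3]{JM}. These would have to be adapted, as they ask for kernels that are close uniformly in the initial state, while truncation blocks a neuron with $n$ recent spikes however large $n$ is. Our contribution is the resetting event and the union bound, together with the sharper rate it gives. The proofs rely only on elementary properties of Poisson processes and Stirling's inequality.

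In Section~\ref{secMod} we recall the models and construct them from one Poisson process. Section~\ref{secErg} proves ergodicity, and Section~\ref{secTr} the truncation bound. In Section~\ref{secDisc} we obtain, as a by-product, the weak convergence of discrete approximations asserted in Theorem~4 of~\cite{BDG}.

\section{The networks and their construction from a Poisson process}
\label{secMod}

The network has $M$ external sources and $N$ neurons, which we jointly call {\em units}, and a memory span $\Theta>0$. At time $t$, a spike fired at a time $s$ in the {\em window\/} $(t-\Theta,t]$ is recorded by its remaining lifetime $s+\Theta-t$. The state of neuron $i$ is the sequence $(x_{i,1},x_{i,2},\ldots)$ of its finitely many remaining lifetimes, listed in decreasing order and followed by zeros. The state $(\hat x_{k,1},\hat x_{k,2},\ldots)$ of source $k$ is defined in the same way. A state $\bz$ of the network consists of these $M+N$ sequences and of the weights $\hat w_{ik}$ and $w_{ij}$ of the connections to neuron $i$ from source $k$ and from neuron~$j$. The state is {\em silent\/} if the window contains no spikes.

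Positive lifetimes decrease at unit speed, and a unit that fires acquires a new first coordinate equal to~$\Theta$. Source $k$ fires at a constant rate $\hat\rho_k>0$, and neuron $i$ at the rate
\[
R_i(\bz):=\varsigma_i\biggl(v_i+\sum_{k,m}\hat w_{ik}\,\hat\epsilon_{ik}(\Theta-\hat x_{k,m})
 +\sum_{j,m}w_{ij}\,\epsilon_{ij}(\Theta-x_{j,m})\biggr)\,r(\Theta-x_{i,1}),
\]
the sums being over the spikes in the window. Here $v_i$ is a constant, the kernels $\hat\epsilon_{ik},\epsilon_{ij}\ge0$ are measurable, and the activation function $\varsigma_i$ is continuous and non-decreasing, with $0<\underline\varsigma_i\le\varsigma_i\le\overline\varsigma_i<\infty$. The refractory function $r$ is left-continuous, takes values in $[0,1]$ and equals $1$ on $[\Theta,\infty)$. In Sections~\ref{secErg} and~\ref{secTr} we only use the fact that
\begin{equation}
\label{rates}
0\le R_i(\bz)\le\overline\varsigma_i\ \mbox{ for all }\bz,
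\qquad R_i(\bz)\ge\underline\varsigma_i\ \mbox{ if }x_{i,1}=0.
\end{equation}

\smallskip

In {\bf Model~I} the weights are constant.

\smallskip

In {\bf Model~II} each weight is at one of $L$ levels, with values $g(1)\le\cdots\le g(L)$. For each level $m$ there are thresholds
\[
-\Theta<u(m,m+1)<\cdots<u(m,L+1)=0=u(m,1)<\cdots<u(m,m)<\Theta.
\]
The values and thresholds may depend on the connection. Whenever a unit at either end of a connection fires, one computes the {\em lag}: the time of the sender's latest spike minus the time of the receiver's latest spike, the current spike included. A weight at level $m$ moves to level $d$ if the lag is in $(u(m,d),u(m,d+1)]$. It stays unchanged if there is no such $d$, and in particular if one of the ends has no spike in the window. Model~I is the case $L=1$.

Fix a number $\delta\in(0,\Theta)$ smaller than the absolute values of all non-zero thresholds. Then, whatever the level was before the spike,
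\begin{equation}
\label{learn}
\mbox{a lag in $(-\delta,0]$ results in level $L$, and a lag in $(0,\delta)$ in level $1$.}
\end{equation}
Indeed, $(-\delta,0]\subset(u(m,L),u(m,L+1)]$ for $m<L$, while a non-positive lag does not move level~$L$. Likewise, $(0,\delta)\subset(u(m,1),u(m,2)]$ for $m>1$, while a positive lag does not move level~$1$. Note that~\eqref{learn} covers self-connections, for which the lag is zero.

\smallskip

{\bf Construction.} Give each unit an independent Poisson process on $\R$, of rate $\hat\rho_k$ for source $k$ and $\overline\varsigma_i$ for neuron~$i$. We call its points the {\em candidates\/} of that unit. All the candidates together form a Poisson process of rate
\[
\gamma:=\sum_{k\le M}\hat\rho_k+\sum_{i\le N}\overline\varsigma_i .
\]
Attach to each candidate an independent {\em height}, uniform on $(0,\hat\rho_k)$ or $(0,\overline\varsigma_i)$, respectively. A unit fires only at its own candidates, and does so if and only if the height does not exceed its firing rate in the state just before the candidate. This is the usual thinning construction, and it produces the required rates.

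Let $\Phi_{s,t}(\bz)$ be the state at time $t$ of the network started from $\bz$ at time $s\le t$. It is found by examining in turn the finitely many candidates in $(s,t]$. Hence the random maps $\Phi_{s,t}$ for disjoint intervals are independent, their joint law is invariant under time shifts, and $\Phi_{s',t}=\Phi_{s,t}\circ\Phi_{s',s}$ for $s'\le s\le t$.

\section{Ergodicity and a representation of the stationary distribution}
\label{secErg}

We write $\|\mu-\nu\|:=\sup_B|\mu(B)-\nu(B)|$, the supremum being over measurable sets of states. The following is Theorem~1 of~\cite{BDG}, with an explicit rate.

\begin{thm}
\label{Thm_erg}
In Model~II, the network has a unique stationary distribution~$\pi$, and
\begin{equation}
\label{erg}
\sup_{\bz}\bigl\|\pr(\Phi_{0,t}(\bz)\in\cdot\,)-\pi\bigr\|\le(1-p)^{\lfloor t/(3\Theta)\rfloor},\qquad t\ge0,
\end{equation}
where
\[
p:=e^{-3\gamma\Theta}\,\frac{\delta^{M+N}}{(M+N)!}\prod_{k\le M}\hat\rho_k\prod_{i\le N}\underline\varsigma_i>0.
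\]
\end{thm}

\begin{proof}
Let $A$ be the event that each unit has exactly one candidate in $(0,3\Theta]$, that these candidates fall in $(\Theta,\Theta+\delta)$ in an order fixed in advance, and that the candidate of each neuron $i$ has height at most~$\underline\varsigma_i$. Then $\pr(A)=p$.

On $A$, the map $\Phi_{0,3\Theta}$ is constant. Indeed, from any initial state, the network is silent at time~$\Theta$. By~\eqref{rates}, every unit then fires at its candidate. By~\eqref{learn}, once both ends of a connection have fired, its level is determined by their order alone. At time $3\Theta$ the network is silent again, with these weights.

The interval $(s,t]$ contains $\lfloor(t-s)/(3\Theta)\rfloor$ disjoint blocks of length $3\Theta$, and a composition of maps is constant as soon as one of them is. Therefore
\begin{equation}
\label{const}
\pr(\Phi_{s,t}\mbox{ is not constant})\le(1-p)^{\lfloor(t-s)/(3\Theta)\rfloor}.
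\end{equation}
If $\Phi_{s,t}$ is constant, then $\Phi_{s',t}$ is the same constant for all $s'<s$. So a.s.\ there is a state $Y(t)$ such that
\begin{equation}
\label{past}
Y(t)=\Phi_{s,t}(\bz)\quad\mbox{for all $\bz$ and all sufficiently negative $s$.}
\end{equation}
Its law $\pi$ does not depend on~$t$. Moreover, $Y(t)=\Phi_{0,t}(Y(0))$ for $t\ge0$, with $Y(0)$ independent of $\Phi_{0,t}$, so $\pi$ is stationary. Since $\Phi_{0,t}(\bz)=Y(t)$ whenever $\Phi_{0,t}$ is constant, \eqref{const} gives~\eqref{erg}. Integrating~\eqref{erg} against any stationary distribution and letting $t\to\infty$ shows that this distribution is~$\pi$.
\end{proof}

\section{Approximation of $\pi$ by truncation}
\label{secTr}

From now on the weights are constant. For $n\ge1$, the {\em truncated\/} network is obtained by replacing the rates $R_i$ with
\[
R_i\tn(\bz):=R_i(\bz)\,\mathbf 1(x_{i,n}=0),
\]
so that a neuron cannot fire while it has $n$ or more spikes in the window. These rates also satisfy~\eqref{rates}. The proof of Theorem~\ref{Thm_erg} therefore gives a unique stationary distribution $\pi\tn$, and a state $Y\tn(0)$ with that law, built as in~\eqref{past} from the same candidates and heights as~$Y(0)$.

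\begin{thm}
\label{Thm_tr}
In Model~I, with $\lambda:=\Theta\max_i\overline\varsigma_i$, one has for every $n\ge1$
\begin{equation}
\label{new}
\|\pi-\pi\tn\|\le\bigl(e^{\gamma\Theta}-1\bigr)\frac{\lambda^n}{n!}.
\end{equation}
Consequently, as stated in Theorem~3 of~\cite{BDG},
\begin{equation}
\label{old}
\|\pi-\pi\tn\|\le Cn^{-(n+1)/2}e^{\alpha n},\qquad
C=\frac{2N}{\sqrt\pi}\,e^{\gamma\Theta},\quad \alpha=\frac{1+\ln\lambda}{2}.
\end{equation}
\end{thm}

\begin{proof}
Let $t_1>t_2>\cdots$ be the candidates preceding $t_0:=0$, and set
\[
K:=\min\{k\ge0:\ t_k-t_{k+1}>\Theta\}.
\]
The gaps $t_k-t_{k+1}$ are independent and exponential with parameter~$\gamma$. So the event $\{K\ge k\}$, which depends only on $t_1,\ldots,t_k$, has probability $(1-e^{-\gamma\Theta})^k$.

However they were started before $t_{K+1}$, both networks are silent at time $t_{K+1}+\Theta<t_K$. Thus $Y(0)$ and $Y\tn(0)$ are obtained from the same silent state by examining $t_K,\ldots,t_1$. Call $t_k$ {\em crowded\/} if it belongs to a neuron that has at least $n$ candidates in $(t_k-\Theta,t_k)$. If the two networks agree just before a candidate that is not crowded, they take the same decision there. Hence $Y(0)=Y\tn(0)$ unless one of $t_1,\ldots,t_K$ is crowded.

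Given $t_1,\ldots,t_k$ and that $t_k$ belongs to neuron $i$, the number $V$ of candidates of that neuron in $(t_k-\Theta,t_k)$ is Poisson with mean $\Theta\overline\varsigma_i\le\lambda$, by lack of memory in reversed time. For such a variable, $\pr(V\ge n)\le\exn\binom Vn\le\lambda^n/n!$. Therefore
\begin{align*}
\|\pi-\pi\tn\|\le\pr\bigl(Y(0)\ne Y\tn(0)\bigr)
 &\le\sum_{k\ge1}\pr(K\ge k,\ t_k\mbox{ is crowded})\\
 &\le\frac{\lambda^n}{n!}\sum_{k\ge1}\bigl(1-e^{-\gamma\Theta}\bigr)^k
 =\bigl(e^{\gamma\Theta}-1\bigr)\frac{\lambda^n}{n!},
\end{align*}
which is~\eqref{new}.

The right-hand side of~\eqref{old} equals $2Ne^{\gamma\Theta}(\pi n)^{-1/2}(e\lambda/n)^{n/2}$. For $n\ge e\lambda$ it exceeds that of~\eqref{new}, because $n!\ge\sqrt{2\pi n}\,(n/e)^n$. For $n<e\lambda$ it exceeds $2e^\lambda(\pi e\lambda)^{-1/2}>1$, because $\gamma\Theta\ge\lambda$ and $e^{2\lambda}\ge e\lambda$, and then there is nothing to prove.
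\end{proof}

\begin{rema}
In general, the dependence on $n$ in~\eqref{new} cannot be improved by more than a factor of order~$n$. Take $r\equiv1$ and $\varsigma_i\equiv\lambda/\Theta$. The number of spikes of a given neuron in the window is then Poisson with mean $\lambda$ under $\pi$, and is at most $n$ under~$\pi\tn$. Hence $\|\pi-\pi\tn\|\ge e^{-\lambda}\lambda^{n+1}/(n+1)!$.
\end{rema}

\section{Approximation of $\pi$ by finite Markov chains}
\label{secDisc}

We keep to Model~I and choose the time unit so that $\Theta=1$. Let $h=1/q$, where $q\in\N$ exceeds all the $\hat\rho_k$ and~$\overline\varsigma_i$. The discretised network of~\cite{BDG} is the following Markov chain on the finite set of states whose lifetimes are multiples of~$h$. From state $\bz$, the units fire independently, with probabilities $h\hat\rho_k$ and $hR_i(\bz)$. All positive lifetimes decrease by $h$, and each unit that fired acquires a new first coordinate equal to~$1$.

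From any state, the chain is silent after $q$ steps with positive probability. It therefore converges in law to a unique stationary distribution $\pi_h$, which can be computed from the balance equations.

\begin{thm}
\label{Thm_disc}
In Model~I, suppose that the functions $\hat\epsilon_{ik}$, $\epsilon_{ij}$ and $r$ are continuous Lebesgue-almost everywhere. Then $\pi_h\to\pi$ weakly as $h\to0$, for the topology of component-wise convergence.
\end{thm}

\begin{proof}
Double the rates of all candidate processes and the ranges of all heights, keeping the firing rule. This does not change the law of the network. Define $Y$, $t_k$ and $K$ as before, using the new candidates.

Run the chain on the time grid $h\Z$ as follows. A unit whose rate in the state at time $s$ is $R$ fires at time $s+h$ if and only if it has a candidate in $(s,s+h]$ of height at most
\[
f_h(R):=-h^{-1}\ln(1-hR).
\]
When $h\gamma\le1/2$, with $\gamma$ as in Section~\ref{secMod}, we have $f_h(R)\le2R$, so this event has the required probability~$hR$. A gap longer than $1+2h$ between candidates silences the chain. Starting it in the remote past, as in~\eqref{past}, thus defines states $Y_h(s)$, $s\in h\Z$, with law~$\pi_h$. It suffices to show that $Y_h(0)\to Y(0)$ a.s.

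With probability one, no difference $t_k-t_j$, $0\le k<j$, equals $1$ or is a discontinuity point of a kernel or of~$r$. Also, with probability one, no candidate $t_k$ has height equal to the rate of its unit in the state $Y(t_k-)$, since the height is uniform given the unit and that state. Fix such an outcome. For small $h$, we have $t_K-t_{K+1}>1+2h$, and $t_K,\ldots,t_1$ lie in different grid cells. So both $Y$ and $Y_h$ start from silence and examine these candidates one at a time.

Suppose that, for all small $h$, they take the same decisions at $t_K,\ldots,t_{k+1}$; for $k=K$ this is vacuous. Let $s$ be the last grid point before~$t_k$. For small $h$, the states $Y_h(s)$ and $Y(t_k-)$ record the same spikes, with lifetimes differing by at most~$2h$. Hence $f_h(R_i(Y_h(s)))\to R_i(Y(t_k-))$ for every neuron, and $f_h(\hat\rho_l)\to\hat\rho_l$ for every source. The decisions at $t_k$ therefore also agree for small~$h$. By induction, all $K$ decisions agree for small $h$, and then the coordinates of $Y_h(0)$ and $Y(0)$ differ by at most~$h$.
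\end{proof}

\begin{thebibliography}{99}

\bibitem{BDG}
Borovkov, K., Decrouez, G. and Gilson, M. (2014). On stationary distributions of stochastic neural networks. {\em J. Appl. Probab.} {\bf 51}, 837--857. Preprint (2012): arXiv:1206.4489.

\bibitem{Bre}
Br\'emaud, P. (2016). Sampling cluster point processes: a review. arXiv:1604.06643.

\bibitem{BM}
Br\'emaud, P. and Massouli\'e, L. (1996). Stability of nonlinear Hawkes processes. {\em Ann. Probab.} {\bf 24}, 1563--1588.

\bibitem{FT}
Foss, S.G. and Tweedie, R.L. (1998). Perfect simulation and backward coupling. {\em Stochastic Models} {\bf 14}, 187--203.

\bibitem{GLT}
Gallo, S., Lerasle, M. and Takahashi, D.Y. (2011). Markov approximations of chains of infinite order in the $\bar d$-metric. arXiv:1107.4353.

\bibitem{GerKis}
Gerstner, W. and Kistler, W.M. (2002). {\em Spiking Neuron Models.} Cambridge University Press.

\bibitem{Hawkes}
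Hawkes, A.G. (1971). Spectra of some self-exciting and mutually exciting point processes. {\em Biometrika} {\bf 58}, 83--90.

\bibitem{JM}
Johndrow, J.E. and Mattingly, J.C. (2017). Coupling and decoupling to bound an approximating Markov chain. arXiv:1706.02040.

\bibitem{Mit}
Mitrophanov, A.Yu. (2005). Sensitivity and convergence of uniformly ergodic Markov chains. {\em J. Appl. Probab.} {\bf 42}, 1003--1014.

\bibitem{PW}
Propp, J.G. and Wilson, D.B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. {\em Random Structures Algorithms} {\bf 9}, 223--252.

\end{thebibliography}

\end{document}
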